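# Random Order in a Viscosity Method for Systems of Equilibrium Problems: The Exponents 1/3 and d/4

Claude

*Autonomous unpublished manuscript*

We study the viscosity scheme of Peng, Wu, and Yao for a solvable system of monotone equilibrium problems, with the resolvents applied in a new random order at each iteration. For its Halpern form with weights $2/(n+2)$, started within distance one of a solution, we estimate the worst-case number of iterations needed to reduce the expected largest residual to $\varepsilon$. For $m$ problems, unrestricted dimension, and fixed $\varepsilon<1/4$, this number has exact order $m^{1/3}$, while a fixed order can require order $m$. In $\mathbb R^d$ it is bounded independently of $m$, and its supremum over $m$ is $\varepsilon^{-d/4+O(1)}$ as $\varepsilon\to0$. For a countable system with $m_n\to\infty$ resolvents at step $n$, the full scheme converges in mean square, under standard conditions on the weights $\alpha_n$ and the other parameters, if the dimension is finite or $\alpha_n^3m_n\to0$. In infinite dimension the exponent $3$ cannot be increased.

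## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. Given bifunctions $F_1,F_2,\ldots:C\times C\to\mathbb R$, the system of equilibrium problems of Combettes and Hirstoaga [1] asks for a point $x\in C$ with
$$F_i(x,y)\ge0\qquad\text{for all } i \text{ and all } y\in C. \tag{1.1}$$
We write $\mathrm{EP}(F_i)$ for the solution set of the $i$th problem and $T_\beta^{F_i}$ for its resolvent.

Peng, Wu, and Yao [2] combined the product $\Theta_n=T^{F_m}_{\beta_n}\cdots T^{F_1}_{\beta_n}$ with two projection steps and a $W$-mapping:
$$
\begin{gathered}
u_n=\Theta_nx_n,\qquad y_n=P_C(I-s_nA)u_n,\qquad \rho_n=P_C(I-r_nA)y_n,\\
x_{n+1}=\alpha_n\gamma f(W_nP_Cx_n)+(I-\alpha_nB)W_n\rho_n .
\end{gathered}\tag{1.2}
$$
(We insert $P_C$ in the viscosity term because $x_n$ may leave $C$.) Their strong convergence theorem allows infinitely many nonexpansive mappings but only a fixed finite number $m$ of the problems (1.1), and their estimates deteriorate as $m$ grows.

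Countable families have been treated by other means. Uba [3] used shrinking projections. Barshad and Censor [4] used string averaging with an admissible control and regularity assumptions. Kong, Pajoohesh, and Herman [5] obtained convergence theorems and planar counterexamples for infinitely many convex sets. For a product of $m$ firmly nonexpansive mappings, the standard estimate loses a factor $m$; see [4, Theorem 2.10].

Random reordering is a familiar remedy for a bad cyclic order. Oswald and Zhou [6] analyzed it for positive semidefinite linear systems, and Mishchenko, Khaled, and Richtárik [7] for gradient steps. Those analyses use an objective function. A monotone equilibrium problem need not have one, and its resolvent may be close to a rotation.

Motivated by these works, we ask how far random order can remove the dependence of (1.2) on $m$. From now on,
$$\Theta_n=T^{F_{\pi_n(m_n)}}_{\beta_n}\cdots T^{F_{\pi_n(1)}}_{\beta_n},\tag{1.3}$$
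where the $\pi_n$ are independent uniform permutations of $\{1,\ldots,m_n\}$. We call $\Theta_n$ a sweep. To isolate the equilibrium problems, we state rates for the Halpern form
$$x_{n+1}=\alpha_nx_1+(1-\alpha_n)\Theta_nx_n,\qquad \beta_n=1. \tag{1.4}$$
This is (1.2) with $A=0$, $W_n=B=I$, and $\gamma f\equiv x_1$. For a finite system we take $m_n=m$ and measure the error by
$$R(x)=\max_{i\le m}\|x-T_1^{F_i}x\|.$$

Suppose that $\alpha_n=2/(n+2)$ and that a solution lies within distance one of $x_1$. Let $n(\varepsilon;m,d)$ be the first index from which $\mathbb ER(x_n)\le\varepsilon$ holds for all such systems of $m$ problems in $\mathbb R^d$ satisfying (A1)–(A5) below. Our main result is that, for $d\ge2$, $k=\lfloor d/2\rfloor$, and $0<\varepsilon\le1/5$,
$$\tfrac12(5\varepsilon)^{-k/2}\ \le\ \sup_m n(\varepsilon;m,d)\ \le\ C_d\,\varepsilon^{-\max\{(k+7)/2,\,12\}}. \tag{1.5}$$
Thus the exponent is $d/4$ up to an absolute additive constant. The reason is that the mean path of a sweep behaves like a motion on a torus of dimension at most $d/2$. Returns to within $\sqrt\varepsilon$ of a point of this torus recover the point to within $\varepsilon$ after averaging.

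We also prove that $\sup_dn(\varepsilon;m,d)\asymp m^{1/3}$ for fixed $\varepsilon<1/4$, and we extend (1.2) to countable systems. To our knowledge, neither the exponent $1/3$ nor any bound independent of $m$ was known for such sweeps of general monotone resolvents.

## 2. Preliminaries

Every bifunction is assumed to satisfy the usual conditions:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex;

(A5) $F(x,\cdot)$ is lower semicontinuous.

A mapping $A$ is $\kappa$-cocoercive if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$. For $0<s\le2\kappa$, the mapping $P_C(I-sA)$ is then nonexpansive, and its fixed points form the solution set $\mathrm{VI}(C,A)$ of the variational inequality.

A $1$-cocoercive mapping $T$ is called firmly nonexpansive. In this case $I-T$ is also firmly nonexpansive, and
$$\|Tx-x\|^2\le\|x-p\|^2-\|Tx-p\|^2\qquad\text{whenever } Tp=p. \tag{2.1}$$

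For nonexpansive $S_j:C\to C$ and $\xi_j\in(0,1)$, the $W$-mapping is $W_n=U_{n,1}$, where $U_{n,n+1}=I$ and $U_{n,j}=\xi_jS_jU_{n,j+1}+(1-\xi_j)I$.

**Lemma 2.1** (see [1]). *For $\beta>0$ and $x\in H$, exactly one point $z=T^F_\beta x\in C$ satisfies $F(z,y)+\beta^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T^F_\beta$ is firmly nonexpansive, and $\operatorname{Fix}T_\beta^F=\mathrm{EP}(F)$.*

In particular, $R$ is $1$-Lipschitz.

**Lemma 2.2** (see [8]). *If $T:C\to H$ is nonexpansive, $z_n\in C$, $z_n\rightharpoonup p$, and $z_n-Tz_n\to0$, then $Tp=p$.*

Write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The next lemma is the Efron–Stein inequality, applied coordinatewise.

**Lemma 2.3** (see [9, Theorem 3.1]). *Let $X,X^1,\ldots,X^m$ be $H$-valued functions, with finitely many values, of independent random variables $\tau_1,\ldots,\tau_m$. If $X^i$ does not depend on $\tau_i$, then $\operatorname{Var}X\le\sum_i\mathbb E\|X-X^i\|^2$.*

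Now let $T_1,\ldots,T_m$ be firmly nonexpansive mappings of $H$ that fix $0$. Put $R_i=I-T_i$ and $R(x)=\max_i\|R_ix\|$. Give $T_i$ a time $\tau_i$, these times being independent and uniform on $(0,1]$. Let $\Pi_{s,t}$ apply, in order of time, those $T_i$ with $s<\tau_i\le t$. Then $\Theta=\Pi_{0,1}$ is a uniformly ordered sweep, and $\Pi_{s,s+t}$ has the same law as $\Pi_{0,t}$. Define
$$Q_tx=\mathbb E\,\Pi_{0,t}x,\qquad D(x)=\|x\|^2-\mathbb E\|\Theta x\|^2 .$$
Each $Q_t$ is nonexpansive. We show that these mappings form an approximate semigroup, with an error independent of $m$. The idea of deleting one factor comes from algorithmic stability; compare [10].

**Lemma 2.4.** *Let $x\in H$, $D=D(x)$, and $s,t\in[0,1]$. Then:*

(i) $\operatorname{Var}(\Pi_{0,t}x)\le D$ *and* $\|x\|^2-2D\le\|Q_tx\|^2\le\|x\|^2$;

(ii) $\|Q_tQ_sx-Q_{s+t}x\|\le\sqrt D$ *if* $s+t\le1$, *and* $\|Q_tQ_sx-Q_{s+t-1}Q_1x\|\le3\sqrt D$ *if* $s+t\ge1$;

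(iii) $\int_0^1\|R_iQ_tx\|^2\,dt\le9D$ *for every* $i$;

(iv) *the curve $t\mapsto Q_tx$ has length at most $\sqrt{mD}$.*

*Proof.* Put $X_t=\Pi_{0,t}x$, and let $\delta_i$ be the length of the step made by $T_i$. By (2.1), $\mathbb E\sum_i\delta_i^2\le D$. The length in (iv) is at most $\mathbb E\sum_i\delta_i$, which proves (iv).

Define $X_t^i$ like $X_t$, but with $T_i$ omitted. It does not depend on $\tau_i$, and nonexpansiveness gives $\|X_t-X^i_t\|\le\delta_i$. Lemma 2.3 yields the variance bound. The rest of (i) follows from $\|Q_tx\|^2=\mathbb E\|X_t\|^2-\operatorname{Var}X_t$.

Since $\delta_i=\|R_iX^i_{\tau_i}\|$, we have $\int_0^1\mathbb E\|R_iX_t^i\|^2dt=\mathbb E\delta_i^2\le D$. Moreover,
$$\|R_iQ_tx\|\le\|R_iX^i_t\|+\delta_i+\|X_t-Q_tx\| .$$
Minkowski's inequality gives (iii).

For any $z\in H$ and $s+t\le1$,
$$\|Q_{s+t}z-Q_tQ_sz\|=\big\|\mathbb E[\Pi_{s,s+t}\Pi_{0,s}z-\Pi_{s,s+t}Q_sz]\big\|\le(\operatorname{Var}\Pi_{0,s}z)^{1/2}. \tag{2.2}$$
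This proves the first part of (ii). For the second, take $z=Q_sx$. Since $\|\Pi_{s,1}z-X_1\|\le\|z-X_s\|$, we get $\operatorname{Var}\Pi_{0,1-s}z=\operatorname{Var}\Pi_{s,1}z\le4D$. By (2.2), $\|Q_tz-Q_{s+t-1}Q_{1-s}z\|\le2\sqrt D$. Finally, $\|Q_{1-s}z-Q_1x\|\le\sqrt D$. □

**Lemma 2.5.** *For every $x\in H$,*
$$\mathbb ER(\Theta x)^2\le64\,m^{1/3}D(x). \tag{2.3}$$
*If the ball of radius $\|x\|$ about $0$ is covered by $N$ Borel sets of diameter at most $\delta$, then also*
$$\big(\mathbb ER(\Theta x)^2\big)^{1/2}\le\delta+8\sqrt{N D(x)} . \tag{2.4}$$

*Proof.* Let $E\subset[0,1]$ have measure $|E|>0$. Suppose that for each $h\in E$ there is $s\in[0,1-h]$ with $\|Q_{s+h}x-Q_sx\|\le\delta$. Applying $Q_{1-s-h}$ and Lemma 2.4(ii), we get $\|Q_1x-Q_{1-h}x\|\le\delta+2\sqrt D$. For each $i$, Lemma 2.4(iii) provides $h\in E$ with $\|R_iQ_{1-h}x\|\le3\sqrt{D/|E|}$. With Lemma 2.4(i), this gives
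$$\big(\mathbb ER(\Theta x)^2\big)^{1/2}\le\delta+3\sqrt D+3\sqrt{D/|E|}. \tag{2.5}$$

For $0<h\le1$, the interval $[0,1]$ contains at least $1/(2h)$ nonoverlapping intervals of length $h$. By Lemma 2.4(iv), the increment over one of them is at most $2h\sqrt{mD}$. So we may take $E=(0,m^{-1/3}]$ and $\delta=2m^{1/6}\sqrt D$, which proves (2.3).

For (2.4), the curve $Q_tx$ lies in one of the covering sets during a set of times $E_0$ of measure at least $1/N$. Fix $t_0\in E_0$ and take $E=\{|t-t_0|:t\in E_0\}$. Then $|E|\ge1/(2N)$, and (2.5) applies. □

A volume count in (2.4) leads only to an exponent $d+O(1)$. The next lemma improves this to $d/4+O(1)$. It is a quantitative relative of the fact that a contraction semigroup is isometric on a limit set [11]. Monotonicity conditions on inner products like the one in (2.6) occur in nonlinear ergodic theory [12]. Below, $C_d$ denotes constants depending only on $d$.

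**Lemma 2.6.** *Let $M\ge2$ be an integer, $0<\varepsilon\le1$, and $k=\lfloor d/2\rfloor$. Let $z$ be a measurable map from $[0,M+1)$ to the unit ball of $\mathbb R^d$ such that*
$$\langle z(s+a),z(t+a)\rangle\ge\langle z(s),z(t)\rangle-\eta,\qquad \big|\|z(s)\|^2-\|z(t)\|^2\big|\le\eta \tag{2.6}$$
*whenever $a\ge0$ and the arguments lie in the domain. Put $g(a)=\|\int_0^1z(a+t)\,dt\|^2$ and $\lambda=g(M)-g(0)+3\eta\ge0$. Then there is a probability density $w$ on $[-1/4,1/4]$, with $w\le C_d\varepsilon^{-(k+1)/2}$, such that $\bar z(t)=\int z(t+h)w(h)\,dh$ satisfies*
$$\frac1{M-1}\sum_{j=1}^{M-1}\|z(j)-\bar z(j)\|^2\le C_d\Big(\varepsilon^2+\frac1M+\eta+\sqrt\lambda\Big). \tag{2.7}$$

*Proof.* We first show that the translates of $z$ stay near a space of dimension at most $d$. For $0\le a\le M$, let $G_a$ be the operator on complex $L^2[0,1]$ with kernel $\langle z(a+s),z(a+t)\rangle$. By (2.6), the kernel of $G_a-G_0$ is at least $-\eta$. Its $L^1$ norm is therefore at most $g(a)-g(0)+2\eta\le\lambda$. It is bounded by $2$ in absolute value, so $\|G_a-G_0\|_{\rm HS}\le\sqrt{2\lambda}$.

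Let $P$ be the orthogonal projection onto the span of the coordinate functions $z_1,\ldots,z_d$ restricted to $[0,1]$. Since $(I-P)G_0=0$,
$$\sum_{l=1}^d\|(I-P)z_l(a+\cdot)\|^2=\operatorname{tr}(G_a-G_0)-\operatorname{tr}P(G_a-G_0)\le\theta:=\eta+\sqrt{2d\lambda}.$$

Extend $z$ by zero. Put $\chi_\omega(t)=e^{\mathrm i\omega t}$ and $d\sigma=(2\pi)^{-1}\|\hat z(\omega)\|^2d\omega$, a measure of mass at most $M+1$. The Fourier transform of $a\mapsto z_l(a+\cdot)\in L^2[0,1]$ is $\hat z_l(\omega)\chi_\omega$. The ranges $-1<a<0$ and $M<a<M+1$ contribute at most $1$ each to its squared norm, summed over $l$. Hence Plancherel's theorem gives
$$\int\|(I-P)\chi_\omega\|^2\,d\sigma(\omega)\le M\theta+2 .$$
Consequently, the set $\Xi=\{\omega:\|(I-P)\chi_\omega\|^2<1/(2d+2)\}$ satisfies
$$\sigma(\mathbb R\setminus\Xi)\le(2d+2)(M\theta+2). \tag{2.8}$$

Next, we show that $\Xi$ has no $d+1$ points $\omega_0,\ldots,\omega_d$ at mutual distances at least $4d$. For such points, $|\langle\chi_{\omega_j},\chi_{\omega_l}\rangle|\le1/(2d)$ when $j\ne l$. Thus $\|\sum c_j\chi_{\omega_j}\|^2\ge1/2$ for every unit vector $c\in\mathbb C^{d+1}$. Choose $c$ with $P\sum c_j\chi_{\omega_j}=0$. Then the same squared norm is at most $\sum_j\|(I-P)\chi_{\omega_j}\|^2<1/2$, a contradiction.

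Take a maximal $4d$-separated subset $\{\omega_1,\ldots,\omega_r\}$ of $\Xi\cap[2d,\infty)$. Because $z$ is real, $\Xi=-\Xi$. The $2r$ points $\pm\omega_j$ are $4d$-separated, so $r\le k$. Every point of $\Xi$ is within $4d$ of one of $0,\pm\omega_1,\ldots,\pm\omega_r$. Let $w$ be the uniform density on the symmetric set
$$E=\{h:\ |h|\le\sqrt\varepsilon/(4d),\ \operatorname{dist}(\omega_jh,2\pi\mathbb Z)\le\sqrt\varepsilon\ \text{ for } j\le r\}.$$
We bound $|E|$ by Dirichlet's box principle. Divide the circle into at most $8/\sqrt\varepsilon$ arcs of length at most $\sqrt\varepsilon$, and classify $h\in[0,\sqrt\varepsilon/(4d)]$ by the arcs containing $\omega_1h,\ldots,\omega_rh$. Differences within a class belong to $E$. Hence $|E|\ge\varepsilon^{(k+1)/2}/(4d\,8^k)$, which is the required bound on $w$.

For $\omega\in\Xi$ and $h\in E$, we have $\operatorname{dist}(\omega h,2\pi\mathbb Z)\le2\sqrt\varepsilon$. Since $w$ is even,
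$$0\le1-\hat w(\omega)=\int(1-\cos\omega h)w(h)\,dh\le2\varepsilon\qquad(\omega\in\Xi).$$
Writing $\Phi=\|z-\bar z\|^2$, we obtain from (2.8)
$$\int_{\mathbb R}\Phi=\int(1-\hat w)^2d\sigma\le4\varepsilon^2(M+1)+4(2d+2)(M\theta+2). \tag{2.9}$$

It remains to pass to integer times. On $[1,M]$, write $\Phi=\Phi_1-\Phi_2$ with $\Phi_1=\|z\|^2+\|\bar z\|^2$ and $\Phi_2=2\langle z,\bar z\rangle$. By (2.6), $\Phi_l(s)\le\Phi_l(t)+2\eta$ for $s\le t$ and $l=1,2$. Thus, for $j\le t\le j+1$,
$$\Phi(j)\le\Phi(t)+\Phi_2(j+1)-\Phi_2(j)+4\eta .$$
Integrating and summing gives $\sum_{j=1}^{M-1}\Phi(j)\le\int\Phi+4+4M\eta$. Now (2.7) follows from (2.9). □

## 3. Strong Convergence Theorem

We begin with the full scheme and a countable system.

**Theorem 3.1.** *Let $F_1,F_2,\ldots$ satisfy (A1)–(A5), let $A:C\to H$ be $\kappa$-cocoercive, and let $W_n$ be as in Section 2. Let $f:C\to C$ be a contraction with coefficient $\alpha\in(0,1)$. Let $B$ be bounded and linear with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, and let $0<\gamma<\bar\gamma/\alpha$. Suppose that*
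$$\Omega=\bigcap_j\operatorname{Fix}S_j\cap\mathrm{VI}(C,A)\cap\bigcap_i\mathrm{EP}(F_i)\ne\emptyset .$$
*Generate $\{x_n\}$ from $x_1\in H$ by (1.2) and (1.3), where*

(C1) $\alpha_n\in[0,1]$, $\alpha_n\to0$, *and* $\sum\alpha_n=\infty$;

(C2) $r_n,s_n\in[a,b]\subset(0,2\kappa)$;

(C3) $\inf_n\beta_n>0$;

(C4) $m_n\to\infty$, *and either* $\dim H<\infty$ *or* $\alpha_n^3m_n\to0$.

*Then $\mathbb E\|x_n-q\|^2\to0$, where $q\in\Omega$ is determined by $\langle\gamma f(q)-Bq,p-q\rangle\le0$ for all $p\in\Omega$.*

*Proof.* The point $q$ exists and is unique because $\Omega$ is closed and convex and $B-\gamma f$ is Lipschitz and strongly monotone. Fix $\gamma'\in(\gamma\alpha,\bar\gamma)$ and put
$$c=\gamma'-\gamma\alpha,\qquad h=\gamma f(q)-Bq,\qquad \Delta_n=\|x_n-q\|^2-\|W_n\rho_n-q\|^2 .$$
The distance to $q$ is nonincreasing along $x_n,u_n,y_n,\rho_n,W_n\rho_n$.

Since $\|I-tB\|^2\le1-2t\bar\gamma+t^2\|B\|^2$ for $t\ge0$, for large $n$ we have $\|I-\alpha_nB\|\le1-\alpha_n\gamma'$ and $\alpha_n\gamma'\le1/2$. Then
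$$\|x_{n+1}-q-\alpha_nh\|\le(1-\alpha_n\gamma')\|W_n\rho_n-q\|+\alpha_n\gamma\alpha\|x_n-q\| .$$
By induction, the iterates lie in a ball that does not depend on the permutations. Squaring and using convexity gives
$$\|x_{n+1}-q\|^2\le(1-c\alpha_n)\|x_n-q\|^2-\tfrac12\Delta_n+2\alpha_n\langle h,x_{n+1}-q\rangle. \tag{3.1}$$

Put $e_n=\max_{i\le m_n}\|u_n-T^{F_i}_{\beta_n}u_n\|$. We claim that for each $\varepsilon>0$ there is $K\ge1$ such that, for all $n\ge K$ and all choices of permutations,
$$\langle h,x_{n+1}-q\rangle\le\varepsilon+K(\Delta_n+e_n^2). \tag{3.2}$$
Otherwise, along a sequence of indices $n\to\infty$ and choices of permutations, the left side exceeds $\varepsilon$ while $\Delta_n\to0$ and $e_n\to0$. We may assume that $u_n\rightharpoonup p$ and $s_n\to s$. We show that $p\in\Omega$.

Let $x\in C$, $t\in[a,b]$, and $x^+=P_C(I-tA)x$. Firm nonexpansiveness of $P_C$ and cocoercivity of $A$ give
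$$
\begin{aligned}
\|x^+-q\|^2&\le\|x-q\|^2-\|x-x^+\|^2-2t\kappa\|Ax-Aq\|^2+2t\langle x-x^+,Ax-Aq\rangle\\
&\le\|x-q\|^2-\Big(1-\frac b{2\kappa}\Big)\|x-x^+\|^2 .
\end{aligned}
$$
Hence $y_n-u_n\to0$ and $\rho_n-y_n\to0$. Lemma 2.2, applied to $P_C(I-sA)$, gives $p\in\mathrm{VI}(C,A)$.

The numbers $d_{n,j}=\|\rho_n-q\|^2-\|U_{n,j}\rho_n-q\|^2\ge0$ satisfy $d_{n,1}\le\Delta_n$ and
$$d_{n,j}\ge\xi_jd_{n,j+1}+\xi_j(1-\xi_j)\|S_jU_{n,j+1}\rho_n-\rho_n\|^2\qquad(j\le n).$$
By induction on $j$, we have $S_jU_{n,j+1}\rho_n-\rho_n\to0$ for every $j$. It follows that $U_{n,j}\rho_n-\rho_n\to0$, and then that $S_j\rho_n-\rho_n\to0$. Thus $p\in\bigcap_j\operatorname{Fix}S_j$ and $x_{n+1}\rightharpoonup p$.

For fixed $i$, put $v_n=T^{F_i}_{\beta_n}u_n$. Then $v_n-u_n\to0$, and by definition $v_n=T_1^{F_i}(v_n+(u_n-v_n)/\beta_n)$. Hence $v_n-T_1^{F_i}v_n\to0$, and $p\in\mathrm{EP}(F_i)$. So $p\in\Omega$ and $\langle h,p-q\rangle\ge\varepsilon$, a contradiction. This proves (3.2).

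Now apply Lemma 2.5 conditionally on $x_n$, with $q$ as the origin. It gives
$$\mathbb Ee_n^2\le\varepsilon/K+K_n\mathbb E\Delta_n,$$
where $K_n=64m_n^{1/3}$ is always allowed, and $K_n$ may be taken constant if $\dim H<\infty$. In either case $\alpha_nK_n\to0$. For large $n$, (3.1) and (3.2) therefore yield
$$\mathbb E\|x_{n+1}-q\|^2\le(1-c\alpha_n)\mathbb E\|x_n-q\|^2+4\varepsilon\alpha_n .$$
By (C1), $\limsup_n\mathbb E\|x_n-q\|^2\le4\varepsilon/c$. Let $\varepsilon\to0$. □

## 4. Rate of Convergence

**Theorem 4.1.** *Let $F_1,\ldots,F_m$ satisfy (A1)–(A5) and have a common solution within distance one of $x_1$. Generate $\{x_n\}$ by (1.4) with $m_n=m$ and $\alpha_n=2/(n+2)$. Then*
$$\mathbb ER(x_{n+1})\le30\,m^{1/6}n^{-1/2}. \tag{4.1}$$
*If $H=\mathbb R^d$ and $k=\lfloor d/2\rfloor$, then, with a constant independent of $m$,*
$$\mathbb ER(x_n)\le C_d\,n^{-1/p},\qquad p=\max\{(k+7)/2,\ 12\}. \tag{4.2}$$

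*Proof.* Take the common solution as the origin, so that all iterates lie in the unit ball. Write $T_i=T_1^{F_i}$ and $D_n=D(x_n)$.

We first compare the laws of consecutive iterates. This is a coupled version of the deterministic estimate of Sabach and Shtern [13]. Let $\Theta_0$ be one more independent sweep, and put $x_1'=x_1$ and $x'_{n+1}=\alpha_nx_1+(1-\alpha_n)\Theta_{n-1}x_n'$. Then $x_n'$ has the law of $x_n$. The distances $a_n=\|x'_{n+1}-x_n\|$ satisfy $a_1\le2/3$ and
$$a_{n+1}\le(1-\alpha_{n+1})a_n+2(\alpha_n-\alpha_{n+1}).$$
Induction gives $(n+1)(n+2)a_n\le4n$. Hence, for every $1$-Lipschitz function $\psi$ on the unit ball,
$$|\mathbb E\psi(x_{n+1})-\mathbb E\psi(x_n)|\le4/n. \tag{4.3}$$
Since $\|x_{n+1}\|^2\le\alpha_n+\|\Theta_nx_n\|^2$, it follows that
$$\mathbb ED_n\le\mathbb E\|x_n\|^2-\mathbb E\|x_{n+1}\|^2+\alpha_n\le10/n. \tag{4.4}$$
As $\|x_{n+1}-\Theta_nx_n\|\le4/n$, estimates (2.3) and (4.4) prove (4.1).

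To prove (4.2), we join the mean paths of successive sweeps. Set
$$z(t)=Q_{t-j}x_j\quad(j\le t<j+1),\qquad \eta_j=\sqrt{D_j}+\|x_{j+1}-Q_1x_j\| .$$
Thus $z(j)=x_j$. Lemma 2.4(i) and (4.4) give $\mathbb E\eta_j\le11/\sqrt j$. By Lemma 2.4(ii),
$$\|z(t+h)-Q_hz(t)\|\le3\eta_j\qquad(j\le t<j+1,\ 0\le h\le1). \tag{4.5}$$

Put $\varepsilon=n^{-1/p}$ and $M=\lceil\varepsilon^{-2}\rceil+1$. Consider a block $[\nu,\nu+M+1)$ with integer $\nu\ge n$, and let $\Sigma=\eta_\nu+\cdots+\eta_{\nu+M}$. Apply (4.5) in steps of length one, followed by one shorter step. For $a\ge0$ and arguments in the block, we obtain
$$\|z(s+a)-z(t+a)\|\le\|z(s)-z(t)\|+6\Sigma .$$
The squared distance thus increases by at most $24\Sigma$. Also, $\|z\|^2$ varies by at most $2D_j\le2\sqrt{D_j}$ during sweep $j$, and it jumps by at most $2\|x_{j+1}-Q_1x_j\|$ at its end. So it varies by at most $2\Sigma$ on the block. By polarization, $z(\nu+\cdot)$ satisfies (2.6) with $\eta=14\Sigma$. Let $w$, $\bar z$, and $\lambda$ be given by Lemma 2.6.

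Next, we estimate $R(x_j)$ for $\nu<j<\nu+M$. Put $\phi_j=\|x_j-\bar z(j)\|$. By Lemma 2.4(iii), for every $i$,
$$\int\|R_iz(j+h)\|^2w(h)\,dh\le\zeta_j^2:=C_d\,\varepsilon^{-(k+1)/2}(D_{j-1}+D_j).$$
By (2.6),
$$\int\|z(j+h)-\bar z(j)\|^2w\,dh=\int\|z(j+h)\|^2w\,dh-\|\bar z(j)\|^2\le\eta+2\phi_j .$$
Since $R_i$ is firmly nonexpansive and $z(j+h)-\bar z(j)$ has mean zero under $w$,
$$
\int\|R_iz(j+h)-R_i\bar z(j)\|^2w\,dh\le\int\langle R_iz(j+h),z(j+h)-\bar z(j)\rangle w\,dh\le\zeta_j(\eta+2\phi_j)^{1/2}.
$$
Therefore $R(\bar z(j))\le\zeta_j+\zeta_j^{1/2}(\eta+2\phi_j)^{1/4}$. Young's inequality gives
$$R(x_j)\le3\phi_j+\eta+\zeta_j+\zeta_j^{2/3}.$$
Averaging over $\nu<j<\nu+M$ and using (2.7), we obtain, for every outcome,
$$\operatorname{avg}_jR(x_j)\le C_d\big(\varepsilon^2+\eta+\sqrt\lambda\big)^{1/2}+\eta+\operatorname{avg}_j\big(\zeta_j+\zeta_j^{2/3}\big). \tag{4.6}$$
The density $w$ no longer appears, so it need not be chosen measurably.

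Finally, use the $\ell=\lceil\varepsilon^{-4}\rceil$ blocks with $\nu=n,n+M,\ldots,n+(\ell-1)M$. By the choice of $p$, each block satisfies
$$\mathbb E\eta\le154(M+1)n^{-1/2}\le C_d\varepsilon^4,\qquad \mathbb E\zeta_j^2\le C_d\varepsilon^{-(k+1)/2}/n\le C_d\varepsilon^3 .$$
The terms $g(M)-g(0)$ of successive blocks telescope, and their sum is at most $1$. Hence the average of $\mathbb E\lambda$ over the blocks is at most $C_d\varepsilon^4$. Take expectations in (4.6), average over the blocks, and apply Jensen's inequality. Some $j\in[n,n+\ell M]$ then satisfies $\mathbb ER(x_j)\le C_d\varepsilon$. By (4.3),
$$\mathbb ER(x_n)\le C_d\varepsilon+4\ell M/n\le C_d\varepsilon .$$
This proves (4.2). □

## 5. Lower Bounds

In this section $C=H$, $\|x_1\|=1$, and $0$ solves the system. We use the classical fact that many small steps can turn a vector with almost no loss of norm; compare [5, 14].

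Regard $\mathbb C^k$ as a real Hilbert space. Given positive integers $\nu_1,\ldots,\nu_k\le\nu$ and $M>4\nu$, put
$$U_t=\operatorname{diag}(e^{2\pi\mathrm i\nu_jt}),\qquad \theta_j=2\pi\nu_j/M,\qquad J=\operatorname{diag}(-\mathrm i\tan\theta_j).$$
On any additional orthogonal summand, let $U_t=I$ and $J=0$. The operator $J$ is skew, so $\langle Jx,y-x\rangle$ satisfies (A1)–(A5). Its resolvent $T=(I+J)^{-1}$ multiplies the $j$th coordinate by $e^{\mathrm i\theta_j}\cos\theta_j$. Hence
$$\|T^l-U_{l/M}\|\le1-\cos^M(2\pi\nu/M)\le20\nu^2/M\qquad(0\le l\le M). \tag{5.1}$$
We call $M$ copies of this bifunction a *rotation block*. Note that $U_1=I$.

Suppose that a sweep $\Theta$ consists of this block and some other resolvents $T_i$. Let $l_i$ be the number of block factors preceding $T_i$. In a random order, $l_i$ is uniform on $\{0,\ldots,M\}$. Compare the sweep with the path $x_1,Tx_1,\ldots,T^Mx_1$. By nonexpansiveness, inserting $T_i$ increases the distance from this path by at most $\|R_iT^{l_i}x_1\|$. Thus
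$$\|\Theta x_1-x_1\|\le\|T^Mx_1-x_1\|+\sum_i\|R_iT^{l_i}x_1\|. \tag{5.2}$$
Also, for any weights in $[0,1]$, the iteration (1.4) satisfies
$$\|x_{n+1}-x_1\|\le(1-\alpha_n)\|x_n-x_1\|+\|\Theta_nx_1-x_1\|. \tag{5.3}$$

**Theorem 5.1.** *The following statements hold for (1.4) with arbitrary weights $\alpha_n\in[0,1]$.*

(i) *For $d\ge2$, $k=\lfloor d/2\rfloor$, and $0<\varepsilon\le1/5$, there is a finite system in $\mathbb R^d$ such that $\mathbb ER(x_n)>\varepsilon$ for all $n\le\frac12(5\varepsilon)^{-k/2}$.*

(ii) *For each integer $L\ge2$, there is a system of $20L^3+1$ problems in $\mathbb R^{2L-1}$ such that $\mathbb ER(x_n)\ge1/4$ for all $n\le L/16$.*

*Proof.* (i) Take $x_1=k^{-1/2}(1,\ldots,1)\in\mathbb C^k$ and a rotation block with $\nu_j=L^{j-1}$. Add the single bifunction $\varphi(y)-\varphi(x)$, where
$$\varphi(x)=(\langle x,x_1\rangle-1+2\varepsilon)_+ .$$
On the unit ball its resolvent is $x\mapsto x-\varphi(x)x_1$. In particular, $R(x_1)\ge2\varepsilon$.

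As $M\to\infty$, the expectation of the right side of (5.2) tends to $\int_0^1\varphi(U_tx_1)\,dt$. Each nonzero $c\in\mathbb Z^k$ satisfies $\sum_jc_jL^{j-1}\ne0$ for large $L$. By Weyl's criterion, as $L\to\infty$ the integral tends to
$$\mathbb E\Big(2\varepsilon-\frac1k\sum_j(1-\cos\vartheta_j)\Big)_+\le2\varepsilon\,\mathbb P\Big(\sum_j(1-\cos\vartheta_j)<2\varepsilon k\Big),$$
where the $\vartheta_j$ are independent and uniform on $[-\pi,\pi]$. There $1-\cos\vartheta\ge2\vartheta^2/\pi^2$, so Markov's inequality bounds this probability by
$$e^{k/2}\Big(\mathbb E\,e^{-(1-\cos\vartheta_1)/(4\varepsilon)}\Big)^k\le(e\pi\varepsilon/2)^{k/2}<(5\varepsilon)^{k/2}.$$
Choose $L$, and then $M$, so that $\mathbb E\|\Theta x_1-x_1\|\le2\varepsilon(5\varepsilon)^{k/2}$. By (5.3),
$$\mathbb ER(x_n)\ge2\varepsilon\big(1-(n-1)(5\varepsilon)^{k/2}\big),$$
which proves (i).

(ii) In $\mathbb R\oplus\mathbb C^{L-1}$, take $\nu_j=j$ for $1\le j<L$ and $M=20L^3$. Give $x_1$ the real coordinate $L^{-1/2}$ and the complex coordinates $\sqrt{2(L-j)}/L$. Then $\|x_1\|=1$, and we obtain a Fejér kernel:
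$$\langle U_tx_1,x_1\rangle=\frac1{L^2}\Big|\sum_{j=0}^{L-1}e^{2\pi\mathrm ijt}\Big|^2 .$$
It is nonnegative, and its average over $t=0,1/M,\ldots,(M-1)/M$ is $1/L$. For $l$ uniform on $\{0,\ldots,M\}$, (5.1) therefore gives
$$\mathbb E|\langle T^lx_1,x_1\rangle|\le3/L,\qquad\|T^Mx_1-x_1\|\le1/L. \tag{5.4}$$
Add the bifunction
$$F_1(x,y)=\langle x,x_1\rangle\langle x_1,y-x\rangle, \tag{5.5}$$
for which $R_1x=\frac12\langle x,x_1\rangle x_1$. By (5.2) and (5.4), $\mathbb E\|\Theta x_1-x_1\|\le4/L$. By (5.3), $\mathbb ER(x_n)\ge\frac12-4n/L$. □

**Theorem 5.2.** *Let $\dim H=\infty$. Let $\alpha_n\in(0,1]$ satisfy $1/\alpha_{n+1}-1/\alpha_n\le K$ for some $K>0$. Let $\{m_n\}$ be nondecreasing with $\limsup_n\alpha_n^3m_n=\infty$. Then there are a solvable countable system and a point $x_1$ which is not a solution, such that a subsequence of the iterates (1.4) converges strongly to $x_1$ almost surely.*

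*Proof.* Fix a unit vector $x_1$ and define $F_1$ by (5.5), so that $x_1$ is not a solution. We add one rotation block at each stage $s=1,2,\ldots$. Suppose that $F_1,\ldots,F_{m^*}$ have been defined, and that $r$ of them are nonzero. For an index $n$, put
$$N=\lceil s/\alpha_n\rceil,\qquad L=4srN\le8s^2r/\alpha_n .$$
By hypothesis, we can choose $n$ later than all iterations used at earlier stages, with $m_n\ge m^*+20L^3$.

Let the next $20L^3$ bifunctions form the rotation block of Theorem 5.1(ii), placed isometrically on a subspace $\mathbb Rx_1\oplus H_s$. Here $H_s$ has dimension $2L-2$ and is orthogonal to $x_1,H_1,\ldots,H_{s-1}$. Set the remaining bifunctions up to index $m_{n+N}$ equal to zero.

Each of the $r$ earlier nonzero mappings $R_i$ is linear and vanishes on $H_s$. Hence $\|R_iT^lx_1\|\le|\langle T^lx_1,x_1\rangle|$. By (5.2) and (5.4),
$$\mathbb E\|\Theta_jx_1-x_1\|\le4r/L\qquad(n\le j<n+N).$$
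Furthermore,
$$\sum_{j=n}^{n+N-1}\alpha_j\ge\sum_{j=0}^{N-1}\frac1{1/\alpha_n+Kj}\ge\frac1K\log(1+Ks).$$
The iterates lie in the unit ball, so (5.3) gives
$$\mathbb E\|x_{n+N}-x_1\|\le2(1+Ks)^{-1/K}+1/s .$$
This tends to zero as $s\to\infty$. A further subsequence therefore converges almost surely. □

**Corollary 5.3.** *Let $\alpha_n=2/(n+2)$.*

(i) *The bounds (1.5) hold for $d\ge2$ and $0<\varepsilon\le1/5$.*

(ii) *For fixed $0<\varepsilon<1/4$, one has $\sup_dn(\varepsilon;m,d)\asymp m^{1/3}$ as $m\to\infty$.*

(iii) *Let $\{m_n\}$ be nondecreasing and unbounded. If $\dim H<\infty$ or $m_n=o(n^3)$, then (1.4) converges in mean square to a solution of every solvable countable system, from every $x_1\in C$. This conclusion is false if $\dim H=\infty$ and $m_n/n^3$ is unbounded.*

*Proof.* Parts (i) and (ii) follow from Theorems 4.1 and 5.1. In (ii), add zero bifunctions to obtain intermediate values of $m$. Part (iii) follows from Theorems 3.1 and 5.2. □

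**Remark 5.4.** (i) The fixed order of [2] admits no bound independent of $m$, even in the plane. Take $k=\nu_1=1$ and $M$ even, and insert the resolvent of $\langle y,x_1\rangle_+-\langle x,x_1\rangle_+$ after $M/2$ factors of the block. Then (5.1)–(5.3) give $R(x_n)\ge1-20n/M$, so order $m=M+1$ iterations are needed.

(ii) A relaxed $(u,v)$-cocoercive, $\mu$-Lipschitz mapping with $v>u\mu^2$ is cocoercive with $\kappa=(v-u\mu^2)/\mu^2$. So Theorem 3.1 covers these mappings with steps in the interior of the range in [2], and it needs no bounded variation conditions. Such a mapping is also strongly monotone, and the projection steps alone then find the only point of $\Omega$. This is why we allow merely cocoercive $A$ and take $A=0$ in the examples.

(iii) The lower bounds concern the iteration (1.4), not all algorithms. We have not determined the additive constant in the exponent of (1.5), where the two bounds differ by $7/2$ for $d\ge34$. The borderline case $0<\limsup_n m_n/n^3<\infty$ of Corollary 5.3(iii) also remains open.
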